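\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FF}{\mathbf{F}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Term}{\textsc{Term}}
\newcommand{\inc}{\mathsf{inc}\,}
\newcommand{\dec}{\mathsf{dec}\,}
\newcommand{\reset}{\mathsf{reset}\,}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\bx}{\mathit{box}}
\newcommand{\tok}{\mathit{tok}}
\newcommand{\dead}{\mathit{dead}}

\title{The Complexity of Termination\\ in Positive Data Tree Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genest, Muscholl and Wu showed that termination is decidable for positive
data tree rewriting systems, whose rules preserve a static invariant and
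whose documents have simple paths of length at most some $K$. This paper
shows that their algorithm is optimal on the scale of fast-growing
complexity classes. For every fixed $K\ge4$ the problem is
$\FF_{\Omega_{\lfloor K/2\rfloor}}$-complete, where $\Omega_h$ is a tower
of $h$ $\omega$'s. On documents of depth two it is
$\FF_{\Omega_h}$-complete for $K=8h-12$ and every $h\ge2$. The lower bounds
use only renaming and appending. They also imply that termination of
$\nu$-Petri nets is $\FF_{\omega^\omega}$-complete, and thus strictly
harder than coverability in the same model.
\end{abstract}

\noindent\textbf{Keywords:} Data tree rewriting, termination, fast-growing
complexity, nested counter systems, $\nu$-Petri nets.

\section{Introduction}

A document that calls web services changes as the answers arrive, and an
answer may contain further calls. One of the first things a designer wants
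to know is whether this process can go on forever. The question is
difficult because neither the size of the document nor the number of data
values in it is bounded.

Genest, Muscholl and Wu \cite{GMW} study such documents through \emph{data
tree pattern rewriting systems} (DTPRS), a model inspired by Guarded Active
XML \cite{ASV}. They prove that termination and pattern reachability are
decidable for \emph{positive} DTPRS. In these systems guards have no
negation, the rules preserve the static invariant, and reachable documents
have depth at most $B$ and, viewed as graphs, simple paths of length at
most $K$. Their termination algorithm explores every run until it meets a
document that contains an earlier one. No complexity bound is given. For
Petri nets the analogous search is very far from optimal, so one may hope
for a much better algorithm here too.

Our first goal is to show that there is none. Let $\Omega_1=\omega$ and
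$\Omega_{h+1}=\omega^{\Omega_h}$. We prove the following about termination
of positive DTPRS from a given document.
\begin{itemize}
\item For each fixed $K\ge4$ it is complete for the fast-growing class
$\FF_{\Omega_{\lfloor K/2\rfloor}}$. The lower bound needs no data, guards,
queries or deletion.
\item Restricting the depth does not stop this growth. For $B=2$ and
$K=8h-12$, with $h\ge2$, the problem is $\FF_{\Omega_h}$-complete.
\end{itemize}

Our second goal is to show that the two problems decided in \cite{GMW} can
differ in complexity. For a simple class of data-free systems of depth two,
pattern reachability from a given document is in $\FF_{\omega\cdot2}$,
whereas termination is $\FF_{\omega^\omega}$-complete. The same gap
separates coverability from termination in $\nu$-Petri nets.

This gap means that the usual method for such lower bounds cannot give our
result. That method computes a large budget, simulates a machine within the
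budget, and then inverts the first computation to check that nothing was
lost \cite{Schn}. Whenever it applies, it proves hardness of coverability
as well. We drop the inverse computation and repeat the simulation forever
instead. Each error costs part of the budget, so an infinite run must
contain an error-free simulation. The budget can then come from \emph{any}
terminating process that is able to produce a large number, and we use a
hydra game. The endless repetition is the mechanism that makes termination
from a \emph{set} of documents undecidable in \cite[Proposition~4]{GMW}.
Here it determines the complexity of termination from one document.

\medskip
\emph{Related work:}
The closest results concern coverability in nested counter systems,
introduced by Decker and Thoma \cite{DT}. Balasubramanian and Schmidt
\cite{BS} prove $\FF_{\Omega_h}$-completeness at depth $h$ for systems with
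\emph{resets}. A reset can delete all children of the root with a given
tag, which no DTPRS rule can do. Without resets, Delpy, Muscholl and Sutre
\cite{DMS} obtain $\FF_{\Omega_{h-1}}$-hardness of coverability. Our bound
for termination is one exponential higher, and needs none of the ordinal
comparison gadgets of \cite{BS}. For $\nu$-Petri nets, Lazi\'c and Schmitz
\cite{LS} show that coverability is $\FF_{\omega\cdot2}$-complete. As far
as we know, termination had only been placed between $\FF_\omega$ and
$\FF_{\omega^\omega}$, by the methods of \cite{RF} and \cite{RV}.

Several ingredients come from earlier work. The repeated simulation is
Mayr's \cite{Mayr}, the hydra is a variant of that of Kirby and Paris
\cite{KP}, and the lossy copying of subtrees is from \cite{DT}. Resetting a
counter by abandoning it appears in \cite{RF}. Mayr and Meyer \cite{MM}
already combined a weakly computed function with a bounded version of an
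undecidable problem. Our upper bounds use the residuals of \cite{SS}. The
bound on bad sequences of nested multisets is due to \cite{RV,BS}, and we
prove the form we need for completeness.

\medskip
\emph{Organization of the paper:}
Section~2 recalls the model and the complexity classes. Section~3 proves
the lower bound for data-free systems, and Section~4 transfers it to
documents of depth two. Section~5 gives the matching upper bounds.
Section~6 compares termination with pattern reachability. One proof is
deferred to the appendix.

\section{Definitions and notations}

A \emph{data tree} $T$ is a finite unordered rooted tree. Its nodes carry
tags from a finite alphabet, except that a leaf may instead carry a value
from an infinite domain. The root has depth $0$, and $|T|$ is the number of
nodes. The undirected graph $G(T)$ consists of $T$ and one more vertex for
each value, adjacent to the leaves that carry it. The length of a path is
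its number of edges. We write $\Tt_{B,K}$ for the set of data trees of
depth at most $B$ whose graph has no simple path longer than $K$.

A \emph{pattern} is a tree with child and descendant edges, labeled by
tags, wildcards and (at leaves) variables, together with a Boolean
combination of equalities between variables. A DTPRS has a finite set of
rules and a static invariant. A rule matches a pattern, its \emph{locator},
injectively into the tree and checks a \emph{guard}, which is a Boolean
combination of patterns. It may then rename matched nodes, delete their
subtrees, and append forests to them. These forests may contain variables
and \emph{queries}. A query returns the instances of a fixed tree under all
matchings of a pattern. Variables of the forests that are not in the
locator receive distinct fresh values. See \cite[Section~2]{GMW} for the
full syntax.

In a \emph{positive} DTPRS, guards and invariant are positive Boolean
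combinations, the DTD in the invariant is non-recursive, and all reachable
trees belong to some $\Tt_{B,K}$. We keep the assumption of \cite{GMW} that
the rules preserve the invariant, in the sense that the invariant never
disables a rule on a reachable tree. In our lower bounds the invariant only
says which labels may occur below which.

We study the following problem.
\begin{itemize}
\item $\Term(B,K)$: Given a positive DTPRS and a tree $T_0$ from which only
trees of $\Tt_{B,K}$ are reachable, is every run from $T_0$ finite?
\end{itemize}
We write $\Term(K)$ for $\Term(K,K)$, where the depth is not restricted
separately. The conditions on the input are a promise, which all our
reductions respect.

Let $T\preceq T'$ if some injection from $T$ to $T'$ preserves the root,
the parent relation and the tags, and maps data leaves to data leaves
preserving equality and inequality of values. It must also fix the data
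constants of the rules, if there are any. A sequence $T_0,T_1,\dots$ is
\emph{bad} if there are no $i<j$ with $T_i\preceq T_j$. The upper bounds
use only two properties of positive DTPRS.
\begin{itemize}
\item \textbf{Compatibility:} if $T\preceq T'$ are reachable and $T\to U$,
then $T'\to U'$ for some $U'\succeq U$. This follows by composing all
matchings with the injection \cite[Proposition~6]{GMW}.
\item \textbf{Elementary steps:} the successors of $T$, up to renaming of
values, can be listed in time elementary in $|T|$ and the size of the
system. Indeed, a pattern with $r$ nodes has at most $|T|^r$ matchings.
\end{itemize}

\subsection{Fast-growing complexity}

We follow \cite{S16}. Ordinals below $\varepsilon_0$ are written in Cantor
normal form $\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_m}$, and $\oplus$
is the natural sum. The size of $\alpha$ is
$\|\alpha\|=\sum_j(1+\|\beta_j\|)$. Limit ordinals, denoted $\lambda$, have
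the fundamental sequences
\[
(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta\cdot(x+1),\qquad
(\gamma+\omega^{\lambda})(x)=\gamma+\omega^{\lambda(x)},\qquad
\varepsilon_0(x)=\Omega_{x+1}.
\]
For a strictly increasing function $g$ with $g(x)>x$, let $F_{g,0}=g$,
$F_{g,\alpha+1}(x)=F_{g,\alpha}^{x+1}(x)$ and
$F_{g,\lambda}(x)=F_{g,\lambda(x)}(x)$. We write $F_\alpha$ when
$g(x)=x+1$. The Hardy functions are given by
\begin{equation}\label{e:hardy}
H^0(x)=x,\qquad H^{\alpha+1}(x)=H^\alpha(x+1),\qquad
H^\lambda(x)=H^{\lambda(x)}(x),
\end{equation}
and satisfy $H^{\omega^\alpha}=F_\alpha$.

For $\alpha\ge\omega$, let $\Ff_{<\alpha}$ be the class of functions
computable in time bounded by a fixed iterate of some $F_\beta$ with
$\beta<\alpha$. The class $\FF_\alpha$ consists of the problems decidable
in time $F_\alpha(p(n))$ for some $p\in\Ff_{<\alpha}$. Hardness refers to
many-one reductions in $\Ff_{<\alpha}$. We use four known facts.
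\begin{enumerate}
\item[(F1)] For $f,f'\in\Ff_{<\alpha}$ there is $p\in\Ff_{<\alpha}$ with
$f\circ F_\alpha\circ f'\le F_\alpha\circ p$ \cite[Lemma~4.6]{S16}.
\item[(F2)] If $g$ is primitive recursive and $\alpha\ge\omega$, then using
$F_{g,\alpha}$ in place of $F_\alpha$ defines the same class $\FF_\alpha$
\cite[Corollary~4.3]{S16}.
\item[(F3)] If $\omega\le\beta<\alpha$, no $\FF_\alpha$-hard problem is in
$\FF_\beta$ \cite[Section~5]{S16}.
\item[(F4)] Let $\alpha<\varepsilon_0$ and $n\ge\|\omega^\alpha\|$. If
$\omega^\alpha>\alpha_0>\dots>\alpha_{\ell-1}$ and
$\|\alpha_i\|\le g^i(n)$ for all $i$, then $g^\ell(n)\le F_{g,\alpha}(n)$.
This is \cite[Theorem~3.3 and Equation~(14)]{S14}, where the norm is at
most our size.
\end{enumerate}

\subsection{Branch systems}

Our lower bounds use a small fragment of DTPRS. A \emph{branch system of
height $h$} works on data-free trees of depth at most $h$, and each of its
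tags is reserved for one depth. Its rules have the form
\[
(a_0,\dots,a_i)\to(b_0,\dots,b_j),\qquad j\in\{i,i+1\},\quad j\le h.
\]
Such a rule picks a downward path from the root with tags $a_0,\dots,a_i$
and renames its nodes to $b_0,\dots,b_i$. If $j=i+1$, it also appends a
leaf $b_{i+1}$ to the last node. A branch system is a positive DTPRS whose
trees lie in $\Tt_{h,2h}$.

We describe branch systems as nondeterministic programs. The tag of the
root holds the program location and a few variables of finite range. A run
ends when no rule applies, and we then say that the program \emph{blocks}.
To \emph{kill} a node is to rename it to a tag $\dead$ (one for each depth)
that occurs on no left-hand side. Its subtree is never touched again.

For $h\ge2$, programs can use counters. A counter $c$ is the unique child
of the root with tag $\bx_c$, and its value is the number of its children
with tag $\tok$. The instructions, leading from location $q$ to $q'$, are
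\[
\begin{array}{ll}
\inc c: & (q,\bx_c)\to(q',\bx_c,\tok),\\
\dec c: & (q,\bx_c,\tok)\to(q',\bx_c,\dead),\\
\reset c: & (q,\bx_c)\to(q'',\dead)\ \text{ and }\ (q'')\to(q',\bx_c),
\end{array}
\]
where $q''$ is a new location. Note that $\dec c$ blocks when $c=0$, and
that there is no zero test. We write $c\Rightarrow c'$ for
``$\dec c;\ \inc c'$''.

\section{Hardness of termination}

This section proves the main lower bound.

\begin{theorem}\label{t:lower}
For every $h\ge2$, termination of branch systems of height $h$ from a given
tree is $\FF_{\Omega_h}$-hard.
\end{theorem}

The system runs two programs in sequence. The \emph{generator} puts a large
number in a counter $z$. The \emph{tester} uses it as a budget for
simulating a Minsky machine. Both use an auxiliary counter $t$.

\subsection{The tester}

Let $M$ be a deterministic Minsky machine with counters $c_1,\dots,c_k$,
initially zero, and with an accepting and a rejecting location. Each
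instruction is an increment, or a test that jumps to one location if a
counter is zero and otherwise decrements it and jumps to another. The
tester repeats the following \emph{pass} forever.
\begin{enumerate}
\item Reset $t,c_1,\dots,c_k$.
\item Follow $M$ from its initial location. Before each instruction,
execute $z\Rightarrow t$. For an increment of $c$, execute
$z\Rightarrow c$. For a test of $c$, either execute $\reset c$ and take the
zero branch, or execute $c\Rightarrow z$ and take the other branch. Block
at the rejecting location.
\item At the accepting location, execute any number of instructions
$c\Rightarrow z$ with $c\in\{t,c_1,\dots,c_k\}$, and end the pass.
\end{enumerate}

\begin{proposition}\label{p:tester}
If the tester has an infinite run from some counter values, then $M$
accepts. If $M$ accepts in $\tau$ steps, then the tester has an infinite
run whenever initially $z\ge2\tau$.
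\end{proposition}

\begin{proof}
Consider the total $z+t+c_1+\dots+c_k$. An instruction $c\Rightarrow c'$
preserves it. A reset decreases it, unless the counter was already zero.

Every pass is finite. In step~2 each simulated instruction increases $t$,
in step~3 each instruction increases $z$, and both counters are bounded by
the total. So an infinite run completes infinitely many passes, and the
total is constant during all but finitely many of them. In such a pass,
every zero branch is taken with the tested counter equal to zero. Step~2 of
this pass is therefore the true computation of $M$, and it accepts.

Conversely, let $M$ accept in $\tau$ steps and let $z\ge2\tau$. The true
computation takes at most two units from $z$ per step, so it does not
block. Step~3 can return all these units to $z$, and the pass can be
repeated forever.
\end{proof}

\subsection{The generator}

Fix $h\ge2$ and $n\ge0$. Besides the counters, the tree contains
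\emph{hydra nodes} at depths $1,\dots,h$. The tag of a hydra node gives its
depth and possibly one \emph{mark} among $P,S,A,B$. At depth $h$ it also
gives a \emph{weight} in $\{0,\dots,n+1\}$. A hydra node is \emph{live} if
neither it nor an ancestor has been killed. In this subsection ``node'' and
``child'' refer only to live hydra nodes and the root.

The value $o(v)$ of a node of depth $h$ is its weight. For any other node,
\[
o(v)=\bigoplus_{u\text{ child of }v}\omega^{o(u)}.
\]
Removing nodes below $v$ cannot increase $o(v)$. Decreasing the value of a
node strictly decreases the values of all its ancestors.

Initially $z=n$ and all other counters are zero. The hydra is a single
unmarked branch ending at depth $h$ with weight $n+1$. The root then has
value $\Omega_{h+1}(n)$.

The programs below are built from the following kind of step. Choose a node
of a given depth, subject to conditions on its tag and the tag of its
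parent. Then change these two tags, store the weight of the node in the
root, or append a child to the node. Such a step is a set of branch rules,
one for each admissible sequence of hydra tags leading to the node. No rule
reads $\dead$, so only live nodes are chosen.

\paragraph{Copying a subtree.}
The procedure $\Split(i)$ is called when one node $v$ of depth $i\ge1$ has
mark $S$, its parent has mark $P$ or is the root, and no other node is
marked. A \emph{copy} of a node is a new leaf of the same depth, with the
same weight if that depth is $h$.
\begin{enumerate}
\item Append two copies of $v$ to its parent, marked $A$ and $B$. Set
$j:=i$.
\item Perform any number of the following moves.
\begin{itemize}
\item \emph{Down}, if $j<h$. Choose a child $u$ of the $S$-node of depth
$j$ and mark it $S$. Append a copy of $u$ marked $A$ to the $A$-node of
depth $j$, and a copy marked $B$ to the $B$-node of depth $j$. Set
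$j:=j+1$.
\item \emph{Up}, if $j>i$. Kill the $S$-node of depth $j$, and unmark the
$A$-node and the $B$-node of depth $j$. Set $j:=j-1$.
\end{itemize}
\item Provided $j=i$, kill $v$, unmark the $A$-node, and change the mark
$B$ to $S$.
\end{enumerate}

\begin{proposition}\label{p:split}
Every run of $\Split(i)$ is finite. A run that does not block replaces $v$
by two nodes of value at most $o(v)$, and restores the calling condition
with one of them marked $S$. In some run both have value exactly $o(v)$.
\end{proposition}

\begin{proof}
Between moves, the nodes marked $S$, $A$ and $B$ form three downward paths
from depth $i$ to depth $j$. So the marked nodes named in each move are
unique. A node marked $S$ stays marked until it is killed. Hence each
descendant of $v$ is chosen in at most one down move. There are no more up
moves than down moves, so the run is finite.

At the end, each of the two new subtrees is isomorphic, with weights, to
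the part of the subtree of $v$ that was marked $S$ at some time. This part
contains $v$ and is connected, so its value is at most $o(v)$. A complete
depth-first traversal marks the whole subtree.
\end{proof}

\paragraph{The game.}
The generator plays any number of \emph{rounds} and then exits. No node is
marked between rounds. A round is of one of two kinds.
\begin{itemize}
\item \emph{Cut.} Kill a child of the root, and execute $\inc z$.
\item \emph{Regrow.}
\begin{enumerate}
\item Choose a node $v$ of some depth $i\ge1$ and mark it $S$. If $i>1$,
mark its parent $P$.
\item If $i=h$, decrease the weight of $v$ by one. If $i<h$, kill a child
of $v$. Block if this is impossible.
\item Repeat any number of times: $z\Rightarrow t$; $\Split(i)$.
\item Remove the marks $S$ and $P$. Repeat any number of times:
$t\Rightarrow z$.
\end{enumerate}
\end{itemize}

For example, let $h=2$ and $n=1$, and write each node of depth one as the
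list of weights of its children. Three rounds with one exact split each
give
\[
[2]\ \longrightarrow\ [1,1]\ \longrightarrow\ [1,0,0]\ \longrightarrow\
[1,0]\,[1,0].
\]
The root has the successive values $\omega^{\omega^2}$,
$\omega^{\omega\cdot2}$, $\omega^{\omega+2}$ and
$\omega^{\omega+1}\cdot2$.

\begin{proposition}\label{p:gen}
Every run of the generator is finite, and some run exits with
$z=F_{\Omega_h}(n)$.
\end{proposition}

\begin{proof}
Each round is finite, by Proposition~\ref{p:split} and because its two
loops decrease $z$ and $t$ respectively. A cut strictly decreases the value
of the root. A completed regrow round replaces a node of value $\beta$ by
finitely many nodes of values $\beta_1,\dots,\beta_m<\beta$. Since
$\omega^{\beta_1}\oplus\dots\oplus\omega^{\beta_m}<\omega^\beta$, this also
strictly decreases the value of the root. So there are finitely many
rounds.

For the second claim, suppose that between rounds the root has value
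$\alpha>0$, and that $z=x$ and $t=0$.

If $\alpha=\alpha'+1$, the root has a child of value $0$. Cutting it gives
root value $\alpha'$ and $z=x+1$.

If $\alpha$ is a limit, start at the root and move to a child of least
value, as long as the current value is a limit. All children of a node with
a limit value have positive values, and values at depth $h$ are finite. So
the walk stops at a node $v$, other than the root, with a successor value
$\beta+1$. Play a regrow round at $v$. Step~2 can lower its value to
exactly $\beta$, by decreasing the weight or killing a child of value $0$.
Then make $x$ exact splits, and move all of $t$ back to $z$. The node $v$
has been replaced by $x+1$ nodes of value $\beta$. The walk followed the
last term of each Cantor normal form, so the root now has value
$\alpha(x)$. Again $z=x$ and $t=0$.

By \eqref{e:hardy}, both rounds preserve $H^\alpha(z)$, where $\alpha$ is
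the current value of the root. We play them until $\alpha=0$ and exit. Then
$z=H^{\Omega_{h+1}(n)}(n)=H^{\Omega_{h+1}}(n)=F_{\Omega_h}(n)$.
\end{proof}

We claim no upper bound on the values of $z$ reached by other runs. The
first part of Proposition~\ref{p:tester} holds for every budget, so none is
needed.

\subsection{The reduction}

Let $\mathcal S(h,n,M)$ be the generator followed by the tester, with the
initial tree described above. This branch system can be constructed in time
$2^{O(h)}$ times a polynomial in $n$ and the size of $M$.
Propositions~\ref{p:tester} and~\ref{p:gen} give:
\begin{quote}
$(\ast)$\quad If $M$ does not accept, then $\mathcal S(h,n,M)$ terminates.
If $M$ accepts within $F_{\Omega_h}(n)/2$ steps, then it does not
terminate.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\alpha=\Omega_h$, and let $L$ be decided in time $F_\alpha(p(|w|))$
with $p\in\Ff_{<\alpha}$ and $p(x)\ge x$. The standard simulation of Turing
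machines gives, in polynomial time, a Minsky machine $M_w$ that accepts if
and only if $w\notin L$. It halts within $e(F_\alpha(p(|w|)))$ steps, for
an elementary function $e$. By (F1) there is $q\in\Ff_{<\alpha}$ with
$2e(F_\alpha(p(x)))\le F_\alpha(q(x))$ for all $x$. By $(\ast)$, the system
$\mathcal S(h,q(|w|),M_w)$ terminates if and only if $w\in L$. The map from
$w$ to this system is in $\Ff_{<\alpha}$.
\end{proof}

\section{Documents of depth two}

Theorem~\ref{t:lower} uses deep trees and no data. We now show that data
can replace depth, at the cost of a factor of about four in the length of
simple paths.

\begin{theorem}\label{t:flat}
For every $h\ge2$, $\Term(2,8h-12)$ is $\FF_{\Omega_h}$-hard. If $K$ is
part of the input, $\Term(2,K)$ is $\FF_{\varepsilon_0}$-hard. Both hold
without guards, queries, deletion or data inequalities.
\end{theorem}

\begin{proof}
We simulate a branch system of height $h$ step by step.

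\emph{Encoding.} Call a depth $i$ \emph{named} if $1\le i\le h-2$ and $h-i$
is even. Of any two consecutive depths in $\{1,\dots,h-1\}$, exactly one is
named. We encode a tree $T$ by a data tree $\widehat T$ of depth at most
two.
\begin{itemize}
\item The root keeps its tag.
\item Each node $v$ of depth $1,\dots,h-1$ becomes a child $r_v$ of the
root with the same tag. We call $r_v$ the \emph{record} of $v$.
\item Each node of depth $h$ becomes a leaf, with the same tag, below the
record of its parent.
\item Each node $v$ of named depth has its own value $d_v$. One leaf with
this value is placed below $r_v$, below the record of each child of $v$,
and below the record of the parent of $v$ unless that parent is the root.
\end{itemize}
The tag of $r_v$ gives the depth of $v$. The records of two nodes at
consecutive depths share a value exactly when one node is the parent of the
other. The shared value belongs to the node of named depth.

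\emph{Rules.} Consider a rule $(a_0,\dots,a_i)\to(b_0,\dots,b_j)$, and let
$m=\min(i,h-1)$. The new locator has a root $a_0$ with children
$a_1,\dots,a_m$. If $i=h$, it has a leaf $a_h$ below $a_{h-1}$. For each
named $k\le m$, it has a leaf with variable $X_k$ below each of
$a_{k-1},a_k,a_{k+1}$ whose index lies in $\{1,\dots,m\}$. The injective
matchings of this locator in $\widehat T$ correspond exactly to the paths
with tags $a_0,\dots,a_i$ in $T$. Renaming is unchanged. If $j=i+1$, the
new node is created as follows.
\begin{itemize}
\item If $j=h$, append a leaf $b_h$ to the record $a_{h-1}$.
\item If $j$ is named, append $b_j(Y)$ to the root, where $Y$ takes a fresh
value. If $i\ge1$, also append a leaf $Y$ to the record $a_i$.
\item Otherwise $i=0$ or $i$ is named. Append to the root the leaf $b_1$ in
the first case, and $b_j(X_i)$ in the second.
\end{itemize}
Up to renaming of values, the successors of $\widehat T$ are exactly the
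encodings of the successors of $T$. So termination is preserved.

\emph{Simple paths.} Let $\Gamma$ be the graph on records and values that
joins each record to the values below it. For $v$ of depth $i$, give $r_v$
level $i$ if $i$ is not named. If $i$ is named, give $d_v$ level $i$ and
$r_v$ level $i+1$. All levels lie in $\{1,\dots,h-1\}$. Edges join
consecutive levels, and each vertex has at most one neighbor on the
preceding level. So $\Gamma$ is a forest, and its paths have length at most
$2(h-2)$.

The graph $G(\widehat T)$ without its root is obtained from $\Gamma$ by
subdividing each edge once and attaching leaves to records. Its simple
paths have length at most $4h-6\le8h-12$, and at most $4h-7$ if they start
at a record. The root is adjacent only to records. So a simple path
containing the root has length at most $2(4h-7)+2=8h-12$.

The first claim now follows from Theorem~\ref{t:lower}. For the second,
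repeat the proof of that theorem with $\alpha=\varepsilon_0$, taking
$n=q(|w|)+1$ and $h=n+1$. Then $F_{\Omega_h}(n)=F_{\varepsilon_0}(n)$, so
$(\ast)$ applies. The encoded system is constructed in time elementary in
$n$ and $|w|$.
\end{proof}

The definition of positive DTPRS in \cite{GMW} only asks that some bound
$K$ exist. In that setting termination, although decidable, has no
computable time bound.

\begin{proposition}\label{p:nobound}
Every decidable language reduces in polynomial time to termination of
positive DTPRS of depth two, if $K$ is neither fixed nor given.
\end{proposition}

\begin{proof}
Let $M_w$ be a Minsky machine that always halts, and accepts exactly when
$w$ is not in the language. Keep its location in the tag of the root. As in
\cite[Theorem~3]{GMW}, we use chains of data values. A counter $c$ of value
$m$ is stored as the subtrees $\mathit{bot}_c(d_0)$, $\mathit{top}_c(d_m)$
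and $\mathit{link}_c(d_{i-1},d_i)$ for $1\le i\le m$, with distinct values.

An increment replaces $\mathit{top}_c(X)$ by $\mathit{link}_c(X,Y)$ and
$\mathit{top}_c(Y)$, with $Y$ fresh. A decrement replaces
$\mathit{top}_c(Y)$ and $\mathit{link}_c(X,Y)$ by $\mathit{top}_c(X)$. It
is unambiguous, since $d_m$ occurs in at most one link. A zero test matches
$\mathit{top}_c(X)$ and $\mathit{bot}_c(X)$. Add a rule that loops at the
accepting location without changing the tree. The simulation is exact, so
the system terminates if and only if $M_w$ rejects. Up to renaming of
values it reaches finitely many trees, so some bound $K$ exists.
\end{proof}

\section{Matching upper bounds}

We now show that Theorem~\ref{t:lower} and the first part of
Theorem~\ref{t:flat} are tight, even when all features of positive DTPRS
are allowed.

\begin{theorem}\label{t:main}
\leavevmode
\begin{enumerate}
\item For every $K\ge4$, $\Term(K)$ is
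$\FF_{\Omega_{\lfloor K/2\rfloor}}$-complete.
\item For every $h\ge2$, $\Term(2,8h-12)$ is $\FF_{\Omega_h}$-complete.
\end{enumerate}
In both cases the termination algorithm of \cite{GMW} meets the upper
bound.
\end{theorem}

The well-quasi-ordering proof of \cite{GMW} uses tree decompositions of
depth $K$. Each level of depth adds an $\omega$ to the tower, whereas the
width does not affect the complexity class. So we first trade depth for
width.

\subsection{Shallow decompositions}

A graph is \emph{$(0,c)$-layered} if it has at most $c$ vertices. For
$h\ge1$, it is \emph{$(h,c)$-layered} if one can remove at most $c$
vertices so that each remaining connected component is $(h-1,c)$-layered.
The property is preserved when $h$ or $c$ increases.

\begin{proposition}\label{p:layer}
A connected graph with no simple path longer than $K$ is
$(\lfloor K/2\rfloor,K+1)$-layered.
\end{proposition}

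\begin{proof}
We use induction on $K$. If $K\le1$, there are at most $K+1$ vertices.
Otherwise remove a longest simple path $P$, of length $\ell\le K$. Let $Q$
be a simple path of length $\ell'$ in what remains. A shortest path between
$P$ and $Q$, extended by the longer part of each, is simple. So
$\lceil\ell/2\rceil+1+\lceil\ell'/2\rceil\le\ell$, which gives
$\ell'\le2\lfloor K/2\rfloor-2$. The induction hypothesis applies to each
remaining component with this bound.
\end{proof}

\begin{proposition}\label{p:layerflat}
If $h\ge2$ and $T\in\Tt_{2,8h-12}$, then $G(T)$ is $(h,2h)$-layered.
\end{proposition}

\begin{proof}
Call the tagged children of the root records. Let $\Gamma$ be the bipartite
graph joining each record to the values of its children. The other vertices
of $G(T)$ are the root and a set of pairwise non-adjacent leaves.

Suppose that $\Gamma$ has two vertex-disjoint simple paths of length
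$2h-2$. Each has a subpath of length $2h-3$ that starts at a record. These
give disjoint paths of length $4h-6$ in $G(T)$ that avoid the root. Joining
them through the root gives a simple path of length $8h-10$, a
contradiction.

So there is a set $X$ of at most $2h-1$ vertices, either empty or the
vertex set of one such path, for which $\Gamma-X$ has no simple path longer
than $2h-3$. By Proposition~\ref{p:layer}, each component of $\Gamma-X$ is
$(h-2,2h-2)$-layered.

In $G(T)$, first remove $X$ and the root. Once the root is gone, removing
vertices of $\Gamma$ disconnects the same pairs of its remaining vertices
in $G(T)$ as in $\Gamma$. So the layerings of the components of $\Gamma-X$
remove the rest of $\Gamma$ in $h-1$ further stages. After these $h$ stages
only isolated leaves remain.
\end{proof}

\subsection{Lengths of bad runs}

For a quasi-order $A$, let $\mathbb M(A)$ be the set of finite multisets
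over $A$. We let $x\le y$ if the elements of $x$ can be mapped injectively
to greater or equal elements of $y$. For
$\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_m}$, define the disjoint union
\[
W(\alpha)=\mathbb M(W(\beta_1))\sqcup\dots\sqcup\mathbb M(W(\beta_m)),
\]
in which different summands are incomparable. Thus $W(0)$ is empty, $W(s)$
is an antichain of $s$ elements for finite $s$, and
$W(\alpha\oplus\beta)$ is $W(\alpha)\sqcup W(\beta)$. The size of an
element is $|x|=1+\sum_{y\in x}|y|$. A \emph{reflection} is a map $f$ such
that $|f(x)|\le|x|$, and $f(x)\le f(y)$ implies $x\le y$. It maps bad
sequences to bad sequences. The next proposition is proved in the appendix.

\begin{proposition}\label{p:residual}
For every $x\in W(\alpha)$ there are an ordinal $\alpha'<\alpha$ with
$\|\alpha'\|\le|x|^3\|\alpha\|$ and a reflection from
$W(\alpha)/x=\{y\in W(\alpha)\mid x\not\le y\}$ to $W(\alpha')$.
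\end{proposition}

We encode data trees in these orders, following \cite[Section~5.2]{GMW}.
Let $\theta_0(s)=s$ and $\theta_{i+1}(s)=\omega^{\theta_i(s)}$, so that
$\theta_h(s)<\Omega_{h+1}$ for finite $s$.

\begin{proposition}\label{p:code}
Fix $h$, $c$ and $B$. For each DTPRS there is a number $s$, polynomial in
its size, with the following property. Every data tree $T$ over its tags,
of depth at most $B$ and with $(h,c)$-layered graph, has a code
$x_T\in W(\theta_h(s))$ with $|x_T|\le2(h+1)|T|$, and $x_T\le x_{T'}$
implies $T\preceq T'$.
\end{proposition}

\begin{proof}
In $G(T)$, label each tree node by its depth and its tag, using a special
tag for data leaves. Give all value vertices one further label, except that
each constant of the rules gets its own. A label-preserving embedding of
$G(T)$ as an induced subgraph of $G(T')$ witnesses $T\preceq T'$
\cite[Proposition~8]{GMW}.

The sets removed in a layering, together with the final components, form a
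tree $D_T$ of depth at most $h$. We may take them nonempty, so there are at
most $2|T|$ of them. They partition $G(T)$. Every edge lies within one set,
or joins a set to one of its ancestors in $D_T$. Order each set. Label it
by its depth in $D_T$, the labels of its vertices, and the positions of
their neighbors in the set and in its ancestors. Let $s$ be the number of
possible labels. An injection $D_T\to D_{T'}$ preserving root, parents and
labels gives, position by position, an embedding of the graphs as above.

Identify the labels with $W(s)$. The code of a node of $D_T$ at depth $h$
is its label. The code of a node at depth $i<h$ is the multiset of the
codes of its children, with one extra element: its own label, wrapped in
$h-i-1$ singleton multisets. Let $x_T$ be the code of the root. Each node
contributes at most $h+1$ to its size.

Suppose that the code of $v$ is below the code of $v'$, both at depth
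$i<h$. Each contains exactly one label of depth $i$, so $v$ and $v'$ have
the same label. The code of a child of $v$ contains a label of depth $i+1$,
so it is not mapped to the extra element of $v'$. Hence the children of $v$
are mapped injectively to children of $v'$ with greater or equal codes. By
induction, $x_T\le x_{T'}$ gives the required injection $D_T\to D_{T'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
In the first case let $h=\lfloor K/2\rfloor$. Hardness is given by
Theorems~\ref{t:lower} and~\ref{t:flat}. By Propositions~\ref{p:layer}
and~\ref{p:layerflat}, in both cases the trees of $\Tt_{B,K}$ have
$(h,c)$-layered graphs, for a constant $c$.

The algorithm explores all bad runs from $T_0$ and their one-step
extensions, up to renaming of values. It reports non-termination if some
extension is not bad. This is correct: by compatibility, a run from $T_i$
to $T_j\succeq T_i$ can be replayed forever, and if no such run is found
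then all runs have been explored. We let the algorithm stop if it meets a
tree outside $\Tt_{B,K}$, so the following bound holds on all inputs.

Let $n$ be the input size plus $s+h+2$, and let $T_0,\dots,T_L$ be a bad
run in $\Tt_{B,K}$. The codes of its trees form a bad sequence in
$W(\alpha_0)$, where $\alpha_0=\theta_h(s)$. Apply
Proposition~\ref{p:residual} to the first element, reflect the remaining
ones, and repeat. This gives
\[
\omega^{\Omega_h}>\alpha_0>\alpha_1>\dots>\alpha_{L+1},\qquad
\|\alpha_{i+1}\|\le\bigl(2(h+1)|T_i|\bigr)^3\,\|\alpha_i\|.
\]
Steps are elementary. So there is a strictly increasing elementary function
$g$, independent of the input, such that $|T_i|$ and $\|\alpha_i\|$ are at
most $g^i(n)$. We also take $g$ so large that, for $m\ge n$, exploring the
runs of length at most $m$ through trees of size at most $m$ takes time at
most $g(m)$.

By (F4), $g^{L+2}(n)\le F_{g,\Omega_h}(n)$. Choose $L$ maximal and let
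$m=g^{L+1}(n)$. All runs and trees explored by the algorithm have length
and size at most $m$. So it stops within time
$g(m)\le F_{g,\Omega_h}(n)$, and the problem is in $\FF_{\Omega_h}$ by
(F2).
\end{proof}

\section{Termination versus pattern reachability}

Branch systems are contained in two well-studied models. A \emph{nested
counter system of order $h$} \cite{DT} rewrites labeled trees of depth at
most $h$. A rule renames a path from the root, and may then append a path
or delete a subtree. A \emph{$\nu$-Petri net} \cite{RF} is a Petri net
whose tokens carry names. Its arcs carry variables, which are bound to the
names of consumed tokens, except for special output variables that take
fresh names. Coverability is understood up to renaming.

\begin{theorem}\label{t:sep}
The following hold for runs from a single given configuration.
\begin{enumerate}
\item For every $h\ge2$, termination of nested counter systems of order $h$
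is $\FF_{\Omega_h}$-complete.
\item Termination of $\nu$-Petri nets is $\FF_{\omega^\omega}$-complete.
\item For branch systems of height two, pattern reachability is in
$\FF_{\omega\cdot2}$, but termination is not.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Branch systems are nested counter systems. After indexing tags by
depth, the latter are positive DTPRS over $\Tt_{h,2h}$. Apply
Theorems~\ref{t:lower} and~\ref{t:main}.

(2) Translate a branch system of height two into a net with one place per
tag. Each node is a token in the place of its tag. The root and the nodes
of depth one have distinct names, and a node of depth two has the name of
its parent. A rule moves the root token and up to two other tokens, the
latter with a common name $y$. Appending at depth two produces a token
named $y$, and appending at depth one produces a token with a fresh name.
The two systems have the same steps, so Theorem~\ref{t:lower} gives
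hardness.

Conversely, represent a marking by a tree with one child of the root per
name, and below it one leaf per token, tagged by its place. A transition
becomes a rule that deletes and appends leaves, and appends a child of the
root for each fresh name. If distinct variables may take the same name, use
one rule for each way of identifying them. This is an instance of
$\Term(4)$, which is in $\FF_{\Omega_2}=\FF_{\omega^\omega}$.

(3) A pattern $P$ matches a data-free tree $T$ of depth at most two if and
only if it matches some $U\preceq T$ with at most $2|P|$ nodes: keep the
image of the matching and its ancestors. In the first translation of (2),
$U\preceq T$ holds exactly when the marking of $T$ covers that of $U$. So
pattern reachability amounts to exponentially many coverability questions
of polynomial size. Coverability of $\nu$-Petri nets is in
$\FF_{\omega\cdot2}$ \cite{LS}, and by (F1) so is pattern reachability.
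Termination is not, by Theorem~\ref{t:lower} and (F3).
\end{proof}

\begin{remark}
The generator alone does not make pattern reachability hard. A finite run
of the tester can reach the accepting location by resetting nonzero
counters. Only an infinite run certifies that some pass was correct.
\end{remark}

\section{Conclusion}

We determined the complexity of termination of positive DTPRS for every
fixed path bound $K\ge4$, and for documents of depth two when $K=8h-12$
with $h\ge2$. In these cases no algorithm achieves a lower fast-growing
class than the exhaustive search of \cite{GMW}. Forbidding guards, queries
and deletion does not change this. The lower bound also settles termination
of $\nu$-Petri nets and of nested counter systems of each order $h\ge2$.

Our lower bounds do not cover $K\le3$ or $B=1$. For the other pairs with
$B\ge2$ and $K\ge4$, the problem $\Term(B,K)$ is
$\FF_{\Omega_{\lfloor K/2\rfloor}}$-complete when $B\ge\lfloor K/2\rfloor$.
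For smaller $B$ our results place it in that class and make it
$\FF_{\Omega_h}$-hard for $h=\max(B,\lfloor(K+12)/8\rfloor)$. We leave the
exact trade-off between $B$ and $K$ open.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{p:residual}]
We use induction on $n=|x|$. It suffices to treat $\alpha=\omega^\beta$,
since the summands of $W(\alpha)$ that do not contain $x$ can be kept
unchanged.

Write $\beta=\bigoplus_l\omega^{\gamma_l}$ and
$A_l=W(\omega^{\gamma_l})=\mathbb M(W(\gamma_l))$. An element $y$ of
$W(\alpha)$ is a multiset over the disjoint union of the $A_l$. Let $y_l$
be its part in $A_l$. List the elements of $x_l$ as
$x_{l,1},\dots,x_{l,k_l}$. By induction, for each pair $(l,i)$ there is a
reflection
\[
f_{l,i}:A_l/x_{l,i}\to W(\delta_{l,i}),\qquad
\delta_{l,i}<\omega^{\gamma_l},\qquad
\|\delta_{l,i}\|\le|x_{l,i}|^3\|\alpha\|.
\]
Define
\[
\beta_{l,i}=\Bigl(\bigoplus_{l'\ne l}\omega^{\gamma_{l'}}\Bigr)\oplus
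\underbrace{\gamma_l\oplus\dots\oplus\gamma_l}_{i-1}\oplus\,\delta_{l,i},
\qquad
\alpha'=\bigoplus_{l,i}\omega^{\beta_{l,i}}.
\]
Both $\gamma_l$ and $\delta_{l,i}$ are below $\omega^{\gamma_l}$, and the
ordinals below $\omega^{\gamma_l}$ are closed under $\oplus$. So
$\beta_{l,i}<\beta$, and $\alpha'<\alpha$. If $x$ is empty, then
$\alpha'=0$ and $W(\alpha)/x$ is empty.

Now let $x\not\le y$, and choose $l$ with $x_l\not\le y_l$. For
$j=1,2,\dots$, remove from $y_l$ an element $z_j\ge x_{l,j}$, as long as
there is one. This fails at some index $i\le k_l$, and then all remaining
elements of $y_l$ lie in $A_l/x_{l,i}$. Let $f(y)$ be the multiset over
$W(\beta_{l,i})$, in the summand $(l,i)$ of $W(\alpha')$, that consists of
\begin{itemize}
\item the elements of $y$ outside $A_l$,
\item for each $j<i$, the elements of $z_j$, placed in the $j$th copy of
$W(\gamma_l)$,
\item the images under $f_{l,i}$ of the remaining elements of $y_l$.
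\end{itemize}
Then $|f(y)|\le|y|$. If $f(y)\le f(y')$, then $y$ and $y'$ have the same
pair $(l,i)$, and the parts listed above are compared separately. The part
of $y$ outside $A_l$ is below that of $y'$, we have $z_j\le z'_j$ for
$j<i$, and the remainder of $y_l$ is below that of $y'_l$ because $f_{l,i}$
is a reflection. Hence $y\le y'$.

Finally, $\|\omega^{\beta_{l,i}}\|\le(i+|x_{l,i}|^3)\|\alpha\|$. There are
at most $n-1$ pairs $(l,i)$, each has $i\le n$, and the sizes $|x_{l,i}|$
sum to $n-1$. Therefore
\[
\|\alpha'\|\le\bigl(n(n-1)+(n-1)^3\bigr)\|\alpha\|\le n^3\|\alpha\|.
\qedhere
\]
\end{proof}

\end{document}
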